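\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Short Analysis of Dyadic Search for\\
Univariate Zeroth-Order Budget Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits Dyadic Search, the algorithm of Bachoc, Cesari, Colomboni,
and Paudice for minimizing a univariate convex function from interval estimates
that sharpen as budget is spent on them. We give a short, self-contained proof of
their optimization error bound, for the same algorithm, under the same
hypotheses, and with better constants. The proof rests on one observation: all
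points that are better than the final recommendation lie in the final active
interval. A rescaling argument then bounds the costs of all epochs by a single
geometric sequence, up to the granularity of the budget. No classification of the
epochs is needed, and the three recommendation rules are treated together.
\end{abstract}

\section{Introduction}\label{s:intro}

How well can a convex function on an interval be minimized when the precision of
each evaluation has to be paid for? \citet{BCCP22} posed this question in a model
where spending a total budget $b$ on a point reveals the value there to within
$c/b^\alpha$. Their main theorem says that their algorithm, Dyadic Search, has
error $O(c/B^\alpha)$ after spending $B$ overall, plus a term that is
exponentially small in the ratio of $B$ to the largest single payment. Up to that
term and a constant, finding the minimum costs no more than evaluating the
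function at one point.

The difficulty is that the algorithm spreads its budget over many epochs, and the
number of epochs must not appear in the bound. The original proof sorts the epochs
into four classes and keeps the most expensive class. It follows a pair of query
points through that class by means of five geometric inequalities, and then
transfers the guarantee from the last pair to the recommendation. This handles one
of the three recommendation rules. The second needs another argument, with four
affine lower bounds, and the third is reduced to the first.

We argue in the opposite direction: we fix the error of the final recommendation
and bound the budget that can have been spent. Our contributions are the following.
\begin{itemize}
\item We prove the theorem from two inequalities, \eqref{e:height} and
\eqref{e:cost} below, each valid in every epoch. The proof uses only elementary
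facts about convex functions of one variable.
\item We improve all three constants in the bound, and replace the sum of its two
terms by their maximum.
\item We show that the budget test in the recommendation rule can be omitted.
\end{itemize}

\paragraph{Related Work.}
The model, the algorithm, and the theorem are due to \citet{BCCP22}, who also give
a short proof of a matching lower bound, which we do not revisit. From their
analysis we keep the ideas of summing a geometric series of epoch costs and of
using the Lipschitz constant only when there are many epochs. For unit budgets,
\eqref{e:cost} is essentially Claim~1 of their regret analysis \citep{BCCP22b}; we
give a direct proof for arbitrary budgets. Claims~2 and~3 of that note obtain
geometric decay of the queried values, going forward in time and in two separate
regimes. Inequality \eqref{e:height} instead compares each epoch with the final
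error. A later journal article \citep{BCCP24} studies the setting with an
algorithm named ReSearch and adds stochastic and multivariate applications. We
have seen only its abstract, and our comparisons are with the 2022 proofs. We know
of no other proof of the theorem.

Shrinking a set towards a good point and comparing volumes is the classical way to
analyze the center of gravity method of Levin and Newman; see
\citet[Theorem~2.1]{Bubeck15}. We apply this device to the span of the query
points of each epoch, and use it to bound the cost of that epoch.

Discarding part of the domain when confidence intervals at three points separate
goes back at least to \citet{AFHKR13}. For independent sub-Gaussian noise,
\citet{CRTA26} obtain expected error $O(1/\sqrt T)$ in one dimension. Their
algorithm and feedback model differ from those considered here.

\paragraph{Outline of the paper.}
Sections~\ref{s:setting} and~\ref{s:algo} recall the model and the algorithm.
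Section~\ref{s:upper} states the bound and explains the argument, and
Section~\ref{s:conclusions} concludes. The complete proof is in
Appendix~\ref{s:proof}.

\section{Setting}\label{s:setting}

For an interval $J$, we write $J^-$, $J^+$, and $|J|$ for its infimum, supremum,
and length. Let $I\subset\bbR$ be a non-empty bounded interval and let
$f\colon I\to\bbR$ be convex. The optimizer knows $I$ but not $f$. Round
$t=1,2,\dots$ runs as follows.
\begin{enumerate}
\item The environment announces a budget $b_t>0$.
\item The optimizer spends it on a point $X_t\in I$.
\item The environment answers with an interval $J_t$ containing $f(X_t)$.
\item The optimizer outputs a recommendation $R_t\in I$.
\end{enumerate}
After round $t$, the budget spent on a point $x$ and the resulting estimate of
$f(x)$ are
\[
\fB_{x,t}=\sum_{s\le t:\,X_s=x}b_s
\qquad\text{and}\qquad
J_{x,t}=\bigcap_{s\le t:\,X_s=x}J_s\;.
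\]
They equal $0$ and $\bbR$ if $x$ has not been queried. The environment may be
adaptive and adversarial, subject to one constraint.

\begin{assumption}\label{ass:budget}
For some $c\ge0$ and $\alpha>0$, every answer satisfies
$|J_t|\le c/\fB_{X_t,t}^{\alpha}$.
\end{assumption}

Thus $J_{x,t}$ contains $f(x)$, can only shrink as $t$ grows, and has length at
most $c/\fB_{x,t}^\alpha$ once $x$ has been queried. The quantity to be bounded is
the optimization error $f(R_T)-\inf_I f$.

\section{Dyadic Search}\label{s:algo}

This section restates Algorithm~2 of \citet{BCCP22} in lighter notation. We assume
$|I|>0$, since otherwise the error is zero.

Epoch $\tau$ has a closed \emph{active interval} $I_\tau$, a type, and a set
$Q_\tau$ of three query points $l_\tau<m_\tau<r_\tau$. These lie at fractions
$\frac14,\frac12,\frac34$ of $I_\tau$ if the type is uniform (U), and at fractions
$\frac13,\frac12,\frac23$ if it is non-uniform (N).

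For distinct $x,y\in Q_\tau$, say that $x$ \emph{beats} $y$ at time $t$ if
$J^+_{x,t}\le J^-_{y,t}$. The epoch ends with the first of its rounds at which
some point beats another, and we call this round $t_\tau$. The first applicable
rule in the following table then determines the next epoch. The table combines the
delete and update functions of the original description. It uses affine
coordinates in which $(l_\tau,m_\tau,r_\tau)=(-1,0,1)$, and each entry lists
$I_{\tau+1}$, the new type, and $Q_{\tau+1}$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{clll}
Rule & Condition & Type U, $I_\tau=[-2,2]$ & Type N, $I_\tau=[-3,3]$\\ \hline
$1$ & $r_\tau$ beats $m_\tau$
 & $[0,2]$, U, $\{\frac12,1,\frac32\}$ & $[0,3]$, N, $\{1,\frac32,2\}$\\
$1'$ & $l_\tau$ beats $m_\tau$ & mirror image of rule 1 & mirror image of rule 1\\
$2$ & $l_\tau$ and $r_\tau$ are both beaten
 & $[-1,1]$, U, $\{-\frac12,0,\frac12\}$ & $[-1,1]$, U, $\{-\frac12,0,\frac12\}$\\
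$3$ & $l_\tau$ is beaten
 & $[-1,2]$, N, $\{0,\frac12,1\}$ & $[-1,3]$, U, $\{0,1,2\}$\\
$3'$ & $r_\tau$ is beaten & mirror image of rule 3 & mirror image of rule 3
\end{tabular}
\end{center}
Algorithm~\ref{a:dyadic} gives the whole procedure. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Dyadic Search \citep{BCCP22}}\label{a:dyadic}
\textbf{initialization:} $I_1=[I^-,I^+]$, of type U, and $t_0=0$
\begin{algorithmic}[1]
\For{epochs $\tau=1,2,\dots$}
 \For{$t=t_{\tau-1}+1,t_{\tau-1}+2,\dots$}
  \State Query $X_t\in\argmin_{x\in Q_\tau}\fB_{x,t-1}$
  \If{some point of $Q_\tau$ beats another at time $t$}
   \State Set $t_\tau=t$ and read the next epoch off the table
   \State Recommend $R_t\in\argmin_{x\in Q_{\tau+1}}J^+_{x,t}$ and \textbf{break}
  \ElsIf{$\sum_{s=t_{\tau-1}+1}^{t}b_s\ge\sum_{s=1}^{t_{\tau-1}}b_s$}
   \State Recommend $R_t\in\argmin_{x\in Q_\tau}J^+_{x,t}$
  \Else
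   \State Recommend $R_t=R_{t_{\tau-1}}$
  \EndIf
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

We say that the points of $Q_\tau\setminus Q_{\tau+1}$ are \emph{dropped} in epoch
$\tau$. Three facts can be read off the table and the pseudocode.
\begin{itemize}
\item[(F1)] $I_{\tau+1}\subset I_\tau$ and $|I_{\tau+1}|\le\frac34|I_\tau|$.
\item[(F2)] Every completed epoch drops a point, and every new endpoint of the
active interval is a dropped point. A dropped point is not interior to the new
active interval, so it never becomes a query point again.
\item[(F3)] If exactly $k\ge0$ epochs are complete at the end of round $T$, then
$R_T\in\argmin_{x\in Q_{k+1}}J^+_{x,s}$ for some $s$ with $t_k\le s\le T$.
(Take $s=T$ in the first two branches and $s=t_k$ in the third, which cannot occur
in the first epoch.)
\end{itemize}

\section{Upper bound}\label{s:upper}

We can now state the error guarantee.

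\begin{theorem}\label{t:upper}
Run Dyadic Search on a convex function $f\colon I\to\bbR$, where $I$ is a bounded
interval, in an environment satisfying Assumption~\ref{ass:budget}. Fix any round
$T$, and let $n$ be the epoch that contains it. Put $B=\sum_{t\le T}b_t$ and
$\beta=\max_{t\le T}b_t$, and let $L$ be the Lipschitz constant of $f$ on
$[l_n,r_n]$. Then
\begin{equation}\label{e:main}
f(R_T)-\inf_I f\;\le\;\max\left\{c_1\frac{c}{B^\alpha},\;
c_2L|I|\exp\left(-c_3\frac B\beta\right)\right\},
\end{equation}
where
\[
c_1=8\left(\frac{42}{2^{1/\alpha}-1}\right)^{\alpha},\qquad c_2=1,\qquad
c_3=\frac{\ln(4/3)}{8}\;.
\]
\end{theorem}

Theorem~1 of \citet{BCCP22} bounds the error by the sum of the same two terms,
with the same local constant $L$, and with $c_1=12\,(48/(2^{1/\alpha}-1))^\alpha$,
$c_2=9/8$, and $c_3=(\ln2)/48$. Since $(4/3)^6>2$, it follows from \eqref{e:main}
for all $c\ge0$ and $\alpha>0$. As in that theorem, $I$ need not be closed, and
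$f$ need not be globally Lipschitz or attain its infimum.

The recommendation rule enters our proof only through (F3). Hence \eqref{e:main}
also holds if the budget test is removed and the algorithm always recommends a
current query point with the smallest upper estimate.

\begin{proof}[Proof sketch]
Fix a point $z$ that is better than $R_T$. Shift $f$ so that $f(z)=0$, and put
$\eps=f(R_T)$ and $M_\tau=\max_{Q_\tau}f$.
\begin{enumerate}
\item No dropped point is better than $R_T$, so $\{f<\eps\}\subset I_n$.
\item Shrinking $[l_\tau,r_\tau]$ towards $z$ by any factor below $\eps/M_\tau$
moves it into $\{f<\eps\}$, hence into $I_n$. Comparing lengths shows that
$M_\tau/\eps$ is exponentially large in $n-\tau$.
\item Some point of $Q_\tau$ has value at most $M_\tau/2$. Precision $M_\tau/4$
therefore ends the epoch, whose cost is at most $4\beta+3(4c/M_\tau)^{1/\alpha}$.
\item Summing gives $B\le4\beta n+O\bigl((c/\eps)^{1/\alpha}\bigr)$. So either
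$\eps=O(c/B^\alpha)$, or $n\ge B/(8\beta)$ and $I_n$ is exponentially short.
\qedhere
\end{enumerate}
\end{proof}
Appendix~\ref{s:proof} carries out these four steps.

\section{Conclusions}\label{s:conclusions}

The guarantee for Dyadic Search follows from comparing every epoch with the
sublevel set of the final recommendation. That set lies in the last active
interval, so earlier epochs see large differences of values, and large differences
are cheap to detect. This is why the number of epochs does not affect the leading
term of the error. The Lipschitz constant is needed only to account for an
overshoot of at most four payments per epoch.

\appendix

\section{Full proof of Theorem~\ref{t:upper}}\label{s:proof}

\begin{proof}
Stop the run at the end of round $T$. Write $R=R_T$, and let $k\in\{n-1,n\}$ and
$s$ be as in (F3). It suffices to bound $\eps=f(R)-f(z)$ by the right-hand side of
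\eqref{e:main} for each $z\in I$ with $f(z)<f(R)$. Fix such a $z$. Subtracting a
constant from $f$ and from all answers does not change the run, so we assume
$f(z)=0$ and $f(R)=\eps>0$.

\medskip\noindent\textbf{Step 1: the recommendation.} We show that
\begin{equation}\label{e:rec}
f(y)\ge\eps\ \text{ for every dropped point }y,\qquad
R\in[l_n,r_n],\qquad
\{x\in I:f(x)<\eps\}\subset I_n\;.
\end{equation}
Whenever an epoch $\tau$ ends, at least one of the following holds:
\begin{itemize}
\item[(A)] some $x\in Q_\tau\cap Q_{\tau+1}$ has $J^+_{x,t_\tau}\le f(y)$ for all
$y$ dropped in epoch $\tau$;
\item[(B)] $I_{\tau+1}=[l_\tau,r_\tau]$ and $f(l_\tau)=f(r_\tau)$.
\end{itemize}
To check this, omit the indices $\tau$ and $t_\tau$. Under rule~1 take $x=r$: we
have $f(r)\le J_r^+\le f(m)$, and then $f(m)\le f(l)$ by convexity. Under rule~3
take a point that beats $l$. Rules $1'$ and $3'$ are symmetric. Under rule~2, (B)
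holds if $l$ and $r$ beat each other. Otherwise $m$ beats one of them, say $l$.
Then $J_m^+\le J_l^-\le J_l^+$, so $J_r^-\ge\min\{J_l^+,J_m^+\}=J_m^+$, and we
take $x=m$.

Suppose the first claim in \eqref{e:rec} fails, and let $\tau\le k$ be the last
epoch that drops a point $y$ with $f(y)<\eps$. In case (B) we have
$y\in\{l_\tau,r_\tau\}$ and $R\in I_{k+1}\subset[l_\tau,r_\tau]$, so
$f(R)\le f(y)$ by convexity. In case (A) we have $f(x)\le f(y)<\eps$, so $x$ is
not dropped later. Hence $x\in Q_{k+1}$, and (F3) gives
\[
f(R)\le J^+_{R,s}\le J^+_{x,s}\le J^+_{x,t_\tau}\le f(y)\;.
\]
Both cases contradict $f(R)=\eps$.

The second claim is clear if $k=n-1$, or if epoch $n$ ends in case (B). If it ends
in case (A), then $J^+_{R,T}\le J^+_{x,T}<\infty$, so $R$ has been queried. As
$R\in Q_{n+1}$, it was never dropped, by (F2). Thus $R\in Q_n$.

For the third claim, suppose $f(x)<\eps$ and $x\notin I_n$. Since $R$ is interior
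to $I_n$, an endpoint $y$ of $I_n$ lies strictly between $x$ and $R$, and
$f(y)<\eps$ by convexity. But $y$ is not an endpoint of $I$, so it was dropped, by
(F2). This contradicts the first claim.

\medskip\noindent\textbf{Step 2: early epochs see large values.} For $\tau\le n$
let $M_\tau=\max_{Q_\tau}f$, which by convexity is also the maximum of $f$ on
$[l_\tau,r_\tau]$. This interval contains a dropped point if $\tau<n$, and
contains $R$ if $\tau=n$. Hence $M_\tau\ge\eps$.

Let $0<\lambda<\eps/M_\tau$. For all $x\in[l_\tau,r_\tau]$, convexity gives
$f\bigl((1-\lambda)z+\lambda x\bigr)\le\lambda M_\tau<\eps$. By \eqref{e:rec},
$I_n$ therefore contains an interval of length
$\lambda(r_\tau-l_\tau)\ge\lambda|I_\tau|/3$. Letting $\lambda\uparrow\eps/M_\tau$
and using (F1), we get
\begin{equation}\label{e:height}
\frac{\eps}{M_\tau}
\le\min\left\{1,\frac{3|I_n|}{|I_\tau|}\right\}
\le\min\bigl\{1,\,3\,(3/4)^{n-\tau}\bigr\}
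\le2^{-\lfloor(n-\tau)/7\rfloor}\;,
\end{equation}
where the last inequality holds because $3\,(3/4)^7<1/2$.

\medskip\noindent\textbf{Step 3: epochs with large values are cheap.} Let $B_\tau$
be the budget spent in epoch $\tau\le n$, and put
$\theta_\tau=(4c/M_\tau)^{1/\alpha}$. We show that
\begin{equation}\label{e:cost}
B_\tau\le4\beta+3\theta_\tau\;.
\end{equation}
By \eqref{e:rec}, $z\in I_n\subset I_\tau$. By symmetry, assume $z\ge m_\tau$. Let
$x=m_\tau$ if $z\le r_\tau$, and $x=r_\tau$ otherwise. Since
$z-r_\tau\le|I_\tau|/3\le r_\tau-l_\tau$, in both cases
$(l_\tau+z)/2\le x\le z$. So $x$ is a convex combination of $l_\tau$ and $z$ with
weight at most $1/2$ on $l_\tau$, and $f(x)\le M_\tau/2$. Choose $y\in Q_\tau$
with $f(y)=M_\tau$.

If all points of $Q_\tau$ have received more than $\theta_\tau$ by time $t$, their
estimates have length at most $M_\tau/4$ (also when $c=0$). Then
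$J^+_{x,t}\le\frac34M_\tau\le J^-_{y,t}$, so $x$ beats $y$. Consequently, in each
round of the epoch after the first, the least funded point, which is the one
queried, has so far received at most $\theta_\tau$. Over these rounds each of the
three points thus receives at most $\theta_\tau+\beta$. The first round costs at
most $\beta$, and \eqref{e:cost} follows.

\medskip\noindent\textbf{Step 4: summation.} By \eqref{e:cost} and
\eqref{e:height},
\[
B=\sum_{\tau=1}^nB_\tau
\le4\beta n+3\left(\frac{4c}{\eps}\right)^{1/\alpha}
 \sum_{j\ge0}2^{-\lfloor j/7\rfloor/\alpha}
=4\beta n+\frac{21}{2^{1/\alpha}-1}\left(\frac{8c}{\eps}\right)^{1/\alpha}.
\]
One of the two terms on the right is at least $B/2$. If it is the second,
rearranging gives $\eps\le c_1c/B^\alpha$.

Otherwise $n\ge B/(8\beta)$. Since $R\in[l_n,r_n]$, one of the one-sided
derivatives of $f$ at $R$ is a limit of difference quotients within $[l_n,r_n]$.
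It is a subgradient of absolute value at most $L$, so $\eps\le L|R-z|$. Finally,
$z\in I_n$, and $R$ is at distance at least $|I_n|/4$ from both endpoints of
$I_n$. With (F1), this yields
\[
\eps\le\tfrac34L|I_n|\le L|I|\,(3/4)^n
\le L|I|\exp\left(-\frac{\ln(4/3)}{8}\cdot\frac B\beta\right).\qedhere
\]
\end{proof}

\end{document}
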